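\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\normF}[1]{\lVert#1\rVert_{\mathrm F}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\XX}{\bm{\mathcal X}}
\newcommand{\QQ}{\bm{\mathcal Q}}
\newcommand{\RR}{\mathcal R}
\newcommand{\NN}{\mathcal N}
\newcommand{\vX}{\bm X}
\newcommand{\vXt}{\widetilde{\bm X}}
\newcommand{\vQ}{\bm Q}
\newcommand{\vU}{\bm U}
\newcommand{\vV}{\bm V}
\newcommand{\vZ}{\bm Z}
\newcommand{\vG}{\bm G}
\newcommand{\vXi}{\bm\Xi}
\newcommand{\chol}{\texttt{chol}}
\newcommand{\PIP}{\texttt{BCGS-PIP}}
\newcommand{\PIPRO}{\texttt{BCGS-PIP+}}
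\newcommand{\PIPI}{\texttt{BCGS-PIPI+}}
\newcommand{\NA}{\texttt{BCGS-NA}}
\newcommand{\Root}{\texttt{Root}}
\newcommand{\Sketch}{\texttt{SketchRoot}}
\newcommand{\Gram}{\texttt{GramRoot}}

\title{Block Gram-Schmidt without exact agreement between nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error bounds for low-synchronization block Gram-Schmidt assign a single computed value to each inner product and each small factorization. On a distributed machine every node has its own copy, and the copies may differ in their last bits, for example under gossip-based reductions or on heterogeneous hardware. We show that one differently rounded product can raise the relative residual of the reorthogonalized Pythagorean methods of Carson, Lund, Ma, and Oktay from $\Oh(\eps)$ to order $\eps\kappa^2(X)$, where $\eps$ is the unit roundoff.

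We then study what can be achieved when every synchronization point is a global sum that reaches each node with its own rounding error. We give deterministic methods with $\Oh(\eps)$ residual and loss of orthogonality that use three synchronization points per block column if $\Oh(\eps^{2/3})\kappa(X)\le1$, and four if $\Oh(\eps)\kappa(X)\le1$. A randomized method achieves the same with two, with high probability, for tall matrices of any rank with nonzero block columns.

We prove matching lower bounds for blocks of at least four columns and methods whose local computations are semialgebraic, with complexity independent of $\eps$. One synchronization point suffices only for bounded $\kappa(X)$, even with randomization. If the number of nodes exceeds a constant multiple of the message length, then a deterministic method with two also requires bounded $\kappa(X)$, and the exponent $2/3$ for three cannot be improved.
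\end{abstract}

\noindent\textbf{Keywords:} Gram-Schmidt algorithm, low-synchronization, backward stability, loss of orthogonality, inexact reductions, lower bounds, randomization

\smallskip
\noindent\textbf{MSC:} 65F25, 65G50, 65Y05, 65Y20

\section{Introduction}\label{sec:intro}

A central aim of recent work on block Gram-Schmidt (BGS) methods is to reach full accuracy with as few global synchronizations as possible. Carson, Lund, Ma, and Oktay~\cite{CLMO} showed that two per block suffice for moderately ill-conditioned matrices, by reorthogonalizing the Pythagorean method \PIP{} of~\cite{CLR}. Their analysis, like others in this area, uses a synchronization for two purposes. It supplies every node with accurate inner products, and it leaves all nodes with \emph{identical} coefficients. In this manuscript we separate the two purposes and determine how much the second one is worth.

Let $\XX=[\vX_1\ \cdots\ \vX_p]\in\R^{m\times n}$, with $n=ps\le m$, consist of $p$ \emph{block vectors} $\vX_k\in\R^{m\times s}$. Its rows are distributed over $N$ nodes, each of which holds at least one row. We want a factorization $\XX=\QQ\RR$, computed one block vector at a time, in which $\QQ=[\vQ_1\ \cdots\ \vQ_p]$ is distributed like $\XX$ and $\RR$ is upper triangular. Its quality is measured by the \emph{loss of orthogonality} (LOO) and the \emph{relative residual},
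\[
 \norm{I-\QQ^T\QQ}\qquad\text{and}\qquad \norm{\XX-\QQ\RR}/\norm{\XX}.
\]
We call a method \emph{stable} if both are $\Oh(\eps)$, where $\eps$ is the unit roundoff.

A \emph{sync point} is one global sum, or \emph{reduction}. Each node $j$ contributes an array $a_j$, and each node $i$ receives an array $y^{(i)}$ such that, entrywise,
\begin{equation}\label{eq:red}
 \Bigl|y^{(i)}-\sum_{j=1}^N a_j\Bigr|\le\eps\sum_{j=1}^N|a_j|.
\end{equation}
Any such $y^{(i)}$ is called \emph{admissible}. Local operations have relative errors of at most $\eps$, and there is no underflow or overflow. We assume nothing else. In particular, two nodes need not receive the same array, and they need not obtain the same result from the same operation. If reductions are less accurate than the arithmetic, $\eps$ should be read as the larger of the two errors. A broadcast is a reduction to which all nodes but one contribute zero.

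Disagreement of this kind occurs when a sum is computed by a gossip iteration~\cite{KM,SGZ}, or is accumulated in a different order on each node. Even when the sums agree, the computations that are repeated on every node may be rounded differently on different hardware. That this can break a parallel algorithm was observed by Blackford et al.~\cite{Bla}. Agreement can be enforced by reproducible summation~\cite{DN} and identical local code. Our question is what can be proved from accuracy alone.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
Sync points per block vector & 1 & 2 & 3 & 4\\
\midrule
Deterministic & bounded & bounded & order $\eps^{-2/3}$ & at least order $\eps^{-1}$\\
Randomized & bounded & unrestricted & & \\
\bottomrule
\end{tabular}
\caption{Largest $\kappa(\XX)$ that permits a stable method under~\eqref{eq:red}, as $\eps\to0$. The methods are those of Theorems~\ref{thm:rand} and~\ref{thm:det}. The limitations hold under the assumptions of Theorem~\ref{thm:lower}: at least four columns per block, semialgebraic local computations of bounded complexity and, for two or three sync points, messages that are short compared with $N$.}
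\label{tab}
\end{table}

We first show that the methods \PIPRO{} and \PIPI{} of~\cite{CLMO} can have a relative residual of order $\eps\kappa^2(\XX)$ in this setting. Table~\ref{tab} summarizes the remaining results. Within the class of methods covered by our lower bounds, no deterministic modification with two sync points repairs the defect, whereas a randomized one repairs it and also removes the restriction on $\kappa(\XX)$.

For comparison, the following results assume one computed value for each small matrix. The methods of~\cite{CLMO} are stable with two sync points per block if $\Oh(\eps)\kappa^2(\XX)\le1$. Carson and Ma~\cite{CM} reach one per block under the same condition by overlapping consecutive blocks. They reach two under $\Oh(\eps)\kappa(\XX)\le1$ when a stable tall-skinny QR factorization counts as one sync point. Such factorizations~\cite{DGHL,DE} use a tree of small QR factorizations in place of a sum, so they are not sync points in our sense. Gossip-based Cholesky QR and Gram-Schmidt are studied in~\cite{KM} and~\cite{SGZ}. We know of no earlier lower bound on the number of sync points needed without agreement.

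Our methods use several known devices: shifted Gram matrices~\cite{Fuk}, orthogonalization through an eigendecomposition of the Gram matrix~\cite{SW}, preconditioning by a random sketch~\cite{Bal}, and random vectors as a remedy for rank deficiency~\cite{Ste}. The new point is to arrange them so that no ill-conditioned quantity has to be computed alike on two nodes. The lower bounds use a chain of executions that some nodes cannot tell apart, a classical argument in distributed computing~\cite{FL}. Impossibility results based only on a relative error model appear, for polynomial evaluation, in~\cite{DDH}.

Section~\ref{sec:upper} contains the counterexample and the new methods. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:concl} concludes.

We close this section with notation. Bold letters denote distributed matrices, and $\QQ_k=[\vQ_1\ \cdots\ \vQ_k]$, with $\QQ_0$ empty. The notation $\XX_k$ is analogous. A superscript $(i)$ denotes the rows on node $i$ of a distributed matrix, or the copy on node $i$ of a small one. In the analysis, $\QQ$, $\vQ_k$, and $\RR^{(i)}$ are always computed quantities. Other computed quantities carry a bar when they must be distinguished from exact ones. We write $\norm{\cdot}$ for the 2-norm, $\normF{\cdot}$ for the Frobenius norm, and $\kappa$ for the 2-norm condition number.

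The symbol $\Oh(x)$ denotes a scalar or matrix of norm at most $c(m)x$ for a fixed polynomial $c$. This covers all dimensional factors, since $N,n\le m$. A hypothesis $\Oh(x)\le1$ means that $c(m)x\le1$ for a sufficiently large fixed polynomial $c$.

\section{Stability without agreement}\label{sec:upper}

We use the following standard bounds; see \cite[Chapters 3, 8, 10, and 19]{Hig} and \cite[Chapter~8]{GV}. Symmetric matrices are computed and transmitted by their upper triangles.
\begin{enumerate}
\item[(F1)] A computed product $AB$ has error $\Oh(\eps)\norm A\norm B$. By~\eqref{eq:red}, this also holds for each node's copy of a product formed by a reduction.
\item[(F2)] If $GM=V$ is solved for $G$ by substitution or Householder QR, then the computed solution satisfies $GM=V+\Oh(\eps)(\norm G\norm M+\norm V)$.
\item[(F3)] Householder QR applied to $Y$ returns an upper triangular $S$ and $\bar W=W+\Oh(\eps)$, where $W^TW=I$ and $WS=Y+\Oh(\eps)\norm Y$.
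\item[(F4)] Let $A$ be positive definite with $\Oh(\eps)\kappa(A)\le1$. Its computed Cholesky factor is the exact factor of a matrix $A+\Oh(\eps)\norm A$. Its symmetric square root, computed with a backward stable eigensolver, equals $(A+\Oh(\eps)\norm A)^{1/2}+\Oh(\eps)\norm A^{1/2}$.
\end{enumerate}
Disagreement enters through one further fact, which follows by summing squared Frobenius norms over the nodes.
\begin{enumerate}
\item[(F5)] If $\norm{M^{(i)}-M}\le\eta$ for all $i$, then the distributed matrix with pieces $\vV^{(i)}M^{(i)}$ differs from $\vV M$ by at most $\eta\normF{\vV}$ in norm.
\end{enumerate}

\subsection{\PIPRO{} and \PIPI{}}

Given the previous blocks $\QQ_{k-1}$, a Pythagorean step obtains $C=\QQ_{k-1}^T\vX_k$ and $\Omega=\vX_k^T\vX_k$ from one reduction and forms
\[
 S=\chol(\Omega-C^TC),\qquad \vU_k=(\vX_k-\QQ_{k-1}C)S^{-1}.
\]
The method \PIPRO{} makes two sweeps of such steps, while \PIPI{} applies the step twice to each block before proceeding. In both, every node computes $S$ for itself.

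\begin{theorem}\label{thm:pip}
Let $\sqrt\eps\le t\le1$. There is a matrix $\XX\in\R^{6\times4}$ with $1/t\le\kappa(\XX)\le7/t$, and an execution of \PIPRO{} or \PIPI{} with $s=2$ on two nodes, such that
\[
 \min_{\RR}\norm{\XX-\QQ\RR}\ge\frac{\eps}{40t^2}\norm{\XX}.
\]
In this execution every reduction is exact, and only one multiplication, on one node, has a rounding error.
\end{theorem}

\begin{proof}
Let node 1 hold the first four rows and node 2 the last two rows of
\[
 \XX=\begin{bmatrix}I&C\\0&S/\sqrt2\\0&S/\sqrt2\end{bmatrix},\qquad
 C=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad
 S=\begin{bmatrix}t&1\\0&1\end{bmatrix}.
\]
The exact triangular factor is $\left[\begin{smallmatrix}I&C\\0&S\end{smallmatrix}\right]$. Its squared Frobenius norm is $5+t^2$, and that of its inverse is $3+4/t^2$. Together with its diagonal entries $1$ and $t$, this gives $\norm{\XX}\le\sqrt6$ and the bounds on $\kappa(\XX)$.

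Let node 2 compute the first entry of $C^TC$ as $1-\eps$, and put $f=\eps/(t^2+\eps)$. Then $\eps/(2t^2)\le f\le1/2$. Node 1 obtains the Cholesky factor $S$, and node 2 obtains $S'$, where
\[
 S'=\begin{bmatrix}t/\sqrt{1-f}&\sqrt{1-f}\\0&\sqrt{1+f}\end{bmatrix},\qquad
 M:=S(S')^{-1}=\begin{bmatrix}\sqrt{1-f}&f/\sqrt{1+f}\\0&1/\sqrt{1+f}\end{bmatrix}.
\]
The reorthogonalization is exact, so the range of $\QQ$ consists of the vectors $(y,z,Mz)$ with $y,z\in\R^2$. The last column of $\XX$ is $(0,x,x)$ with $x=(1,1)^T/\sqrt2$. Since $M(x-z)-(x-Mz)=(M-I)x$ and $\norm M\le3/2$, the distance of this column from the range is at least
\[
 \frac{\norm{(M-I)x}}{\sqrt{1+\norm M^2}}
 \ge\frac{1-(1+f)^{-1/2}}{\sqrt{13/2}}
 \ge\frac{f/3}{\sqrt{13/2}}\ge\frac{\eps}{16t^2}.
\]
Dividing by $\norm{\XX}\le\sqrt6$ completes the proof.
\end{proof}

\begin{remark}
Theorem~\ref{thm:pip} does not contradict~\cite{CLMO}, where the same $S$ is applied to all rows. An error in $S$ then changes only the basis, and the second step corrects it. An error that differs between nodes changes the subspace, which further reorthogonalization cannot restore.
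\end{remark}

\subsection{\NA{}}

Let $\vV$ be the projected block vector. Informally, a \emph{root} for $\vV$ is a small matrix $Y$ with $\norm{Yx}\approx\norm{\vV x}$ for all $x$. The Cholesky factor is a root, but it is sensitive to perturbations. We will construct roots whose copies agree to within $\Oh(\eps)$.

Algorithm~\ref{alg:NA}, in which \texttt{NA} stands for ``no agreement'', turns any such root into a stable method at the cost of one more sync point. The QR factors of $Y$ are again sensitive, so each node uses its own factors only to solve $\vZ Y=\vV$. The factors that determine the final basis are those of node 1. They travel with the last reduction and are applied to its result afterwards.

\begin{algorithm}[ht]
\caption{$[\QQ,\RR]=\NA(\XX,\Root)$, as run on each node}\label{alg:NA}
\begin{algorithmic}[1]
\For{$k=1,\dots,p$}
\State $[\vV,C,Y]=\Root(\QQ_{k-1},\vX_k)$
\State $[W,S]=\texttt{HouseQR}(Y)$;\quad $\vZ=(\vV S^{-1})W^T$ \label{l:Z}
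\State Form $\QQ_{k-1}^T\vZ$ and $\vZ^T\vZ$; replace $W,S$ by those of node 1 \Comment{sync point}
\State $\vU=\vZ W$;\quad $T=(\QQ_{k-1}^T\vZ)W$;\quad $P=W^T(\vZ^T\vZ)W$ \label{l:U}
\State $T_{kk}=\chol(P-T^TT)$;\quad $\vQ_k=(\vU-\QQ_{k-1}T)T_{kk}^{-1}$
\State $\RR_{1:k-1,k}=C+TS$;\quad $R_{kk}=T_{kk}S$
\EndFor
\end{algorithmic}
\end{algorithm}

All of our methods and error bounds are invariant under scaling of a block vector. When analyzing step $k$, we therefore assume $\normF{\vX_k}=1$. We also allow \Root{} to replace $\vX_k$ by a nearby $\vXt$ with $\norm{\vXt}\le2$, and we define the exact quantities
\begin{equation}\label{eq:CV}
 C=\QQ_{k-1}^T\vXt,\qquad \vV=\vXt-\QQ_{k-1}C.
\end{equation}
We require that, for some $\gamma\ge1$ and some matrix $Y$ that is the same for all nodes,
\begin{gather}
 \smin(\vV)\ge1/\gamma,\qquad
 \tfrac14\norm{\vV x}\le\norm{Yx}\le2\norm{\vV x}\quad\text{for all }x,\label{eq:root1}\\
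 \bar{\vV}=\vV+\Oh(\eps),\qquad \bar C^{(i)}=C+\Oh(\eps),\qquad \bar Y^{(i)}=Y+\Oh(\eps).\label{eq:root2}
\end{gather}

\begin{lemma}\label{lem:step}
Suppose that $\norm{I-\QQ_{k-1}^T\QQ_{k-1}}\le\omega\le1/2$, that \eqref{eq:root1} and~\eqref{eq:root2} hold, and that $\Oh(\eps+\omega)\gamma\le1$. Then step $k$ of Algorithm~\ref{alg:NA} completes, and
\begin{gather}
 \norm{\QQ_{k-1}^T\vQ_k}+\norm{I-\vQ_k^T\vQ_k}\le\frac{\omega}{2p}+c_1(m)\eps,\label{eq:steploo}\\
 \QQ_{k-1}\RR^{(i)}_{1:k-1,k}+\vQ_kR_{kk}^{(i)}=\vXt+\Oh(\eps)\quad\text{for every node }i.\label{eq:stepres}
\end{gather}
The polynomial $c_1$ does not depend on $k$, $\omega$, $\gamma$, or the polynomials in~\eqref{eq:root2}.
\end{lemma}

\begin{proof}
Let $Y=W_*S_*$ be an exact thin QR factorization and set $\vU_*=\vV S_*^{-1}$. By~\eqref{eq:root1}, $\norm{S_*^{-1}}\le4\gamma$, and the singular values of $\vU_*$ lie in $[1/2,4]$. By (F3), the factors on node $i$ in line~\ref{l:Z} satisfy
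\[
 Y^{(i)}:=W^{(i)}S^{(i)}=Y+\Oh(\eps)=\bigl(W_*+\Oh(\eps\gamma)\bigr)S_*,
\]
where $W^{(i)}$ has exactly orthonormal columns. Hence the pseudoinverse of $Y^{(i)}$ satisfies
\begin{equation}\label{eq:pinv}
 (S^{(i)})^{-1}(W^{(i)})^T=S_*^{-1}\bigl(W_*^T+\Oh(\eps\gamma)\bigr),
\end{equation}
and the singular values of $W_*^TW^{(i)}$ are $1-\Oh(\eps\gamma)$.

Let $\vG^{(i)}$ be the computed result of the triangular solve in line~\ref{l:Z}, and define $\vZ^{(i)}=\vG^{(i)}(W^{(i)})^T$ exactly. By (F2) and~\eqref{eq:root2},
\begin{equation}\label{eq:ZY}
 \vZ^{(i)}Y^{(i)}=\vG^{(i)}S^{(i)}=\vV^{(i)}+\Oh(\eps)(1+\norm{\vZ}).
\end{equation}
Multiplying on the right by~\eqref{eq:pinv} and using (F5) gives
\[
 \vZ=\vU_*W_*^T+\Oh(\eps\gamma)(1+\norm{\vZ}).
\]
Thus $\norm{\vZ}\le5$, and the singular values of $\vU:=\vZ W^{(1)}$ lie in $[1/4,5]$.

Write $E=I-\QQ_{k-1}^T\QQ_{k-1}$. Since $\QQ_{k-1}^T\vV=EC$, the matrix $T:=\QQ_{k-1}^T\vU$ is $\Oh(\eps+\omega)\gamma$. Our hypothesis therefore gives $\norm T\le1/(20p)$. Furthermore, \eqref{eq:ZY} and (F5) yield
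\begin{equation}\label{eq:US}
 \vU S^{(1)}=\vZ Y^{(1)}=\vV+\Oh(\eps).
\end{equation}

The rest of the proof of~\eqref{eq:steploo} uses only the numerical bounds just obtained for $\vZ$, $\vU$, and $T$. This gives the last assertion of the lemma. We have $\bar{\vZ}=\vZ+\Oh(\eps)$, and every node receives $W^{(1)}+\Oh(\eps)$. Line~\ref{l:U} thus produces $\vU$, $T$, and $\vU^T\vU$ with errors $\Oh(\eps)$ on every node.

Let $T_*=\chol(\vU^T\vU-T^TT)$. Its singular values lie in $[1/5,5]$. For matrices this well conditioned, an $\Oh(\eps)$ perturbation changes the Cholesky factor by $\Oh(\eps)$ \cite[Theorem~10.8]{Hig}. By (F4), every copy of $T_{kk}$ therefore equals $T_*+\Oh(\eps)$, and (F2) and (F5) give
\begin{equation}\label{eq:Qk}
 \vQ_k=(\vU-\QQ_{k-1}T)T_*^{-1}+\Oh(\eps).
\end{equation}
Direct multiplication now shows that
\[
 \QQ_{k-1}^T\vQ_k=ETT_*^{-1}+\Oh(\eps),\qquad
 I-\vQ_k^T\vQ_k=T_*^{-T}T^TETT_*^{-1}+\Oh(\eps).
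\]
Since $5\norm T+25\norm T^2\le1/(2p)$, this proves~\eqref{eq:steploo}.

Finally, the new block column of every $\RR^{(i)}$ consists of $C+TS^{(1)}$ and $T_*S^{(1)}$, up to $\Oh(\eps)$. Equations \eqref{eq:CV}, \eqref{eq:US}, and~\eqref{eq:Qk} then give~\eqref{eq:stepres}.
\end{proof}

From now on we fix $\omega=2p\,c_1(m)\eps$. The LOO of $\QQ_k$ is at most the sum of the left-hand sides of~\eqref{eq:steploo} over steps $1,\dots,k$. Hence
\begin{equation}\label{eq:ind}
 \norm{I-\QQ_k^T\QQ_k}\le k\Bigl(\frac{\omega}{2p}+c_1(m)\eps\Bigr)\le\omega=\Oh(\eps)
\end{equation}
as long as Lemma~\ref{lem:step} applies. It remains to verify \eqref{eq:root1}, \eqref{eq:root2}, and $\Oh(\eps)\gamma\le1$ at each step.

\subsection{Two sync points with randomization}

A random sketch is a root that depends linearly on the data, so its copies agree as closely as the reduction does. Algorithm~\ref{alg:sketch} also perturbs $\vX_k$ at the level of roundoff in order to handle rank deficiency. Each node draws its own random numbers, and no seed is shared.

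\begin{algorithm}[ht]
\caption{$[\vV,C,Y]=\Sketch(\QQ_{k-1},\vX_k)$, with parameters $\ell$ and $\mu$}\label{alg:sketch}
\begin{algorithmic}[1]
\State Draw $\Theta\in\R^{\ell\times m}$ and $\vXi\in\R^{m\times s}$ with independent centered Gaussian entries of variance $1/\ell$ and $1$, respectively
\State Form $\QQ_{k-1}^T[\vX_k\ \ \vXi]$, $\Theta[\QQ_{k-1}\ \ \vX_k\ \ \vXi]$, and $\normF{\vX_k}^2$ \Comment{sync point}
\State $\lambda=\mu\normF{\vX_k}$;\quad $C=\QQ_{k-1}^T\vX_k+\lambda\,\QQ_{k-1}^T\vXi$
\State $\vV=\vX_k+\lambda\vXi-\QQ_{k-1}C$;\quad $Y=\Theta\vX_k+\lambda\,\Theta\vXi-(\Theta\QQ_{k-1})C$
\end{algorithmic}
\end{algorithm}

In the next theorem, $\vX_k$ may depend on the earlier steps, as it does in a Krylov method. Rounding errors may depend arbitrarily on all random numbers drawn before they occur.

\begin{theorem}\label{thm:rand}
Let $\ell\ge4s$, $m\ge n+\ell$, and $\Oh(\eps)\le1$. Let $\XX$ have any rank, with $\vX_k\ne0$ for all $k$. Run \NA{} with \Sketch{} and $\mu=c_2(m)\eps$, for a sufficiently large fixed polynomial $c_2$. This takes two sync points per block vector. With probability at least $1-5pe^{-\ell/32}$,
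\begin{equation}\label{eq:goal}
 \norm{I-\QQ^T\QQ}\le\Oh(\eps)\quad\text{and}\quad
 \norm{\XX-\QQ\RR^{(i)}}\le\Oh(\eps)\norm{\XX}\quad\text{for every node }i.
\end{equation}
\end{theorem}

\begin{proof}
Condition on the first $k-1$ steps and on $\vX_k$, and assume~\eqref{eq:ind} for $k-1$. Put $\vXt=\vX_k+\mu\vXi$ in~\eqref{eq:CV}.

For an $a\times b$ standard Gaussian matrix with $a\ge b$, each of the events $\sigma_{\max}>\sqrt a+\sqrt b+t$ and $\smin<\sqrt a-\sqrt b-t$ has probability at most $e^{-t^2/2}$ \cite[Theorem~II.13]{DS}. Thus $\norm{\vXi}$ and $\norm\Theta$ are at most $3\sqrt m$, except with probability $2e^{-m/2}$. In that case $\norm{\vXt}\le2$, and (F1) and (F5) give~\eqref{eq:root2} for $Y=\Theta\vV$, with polynomials that do not depend on $c_2$.

The exact matrix $\vV$ is independent of $\Theta$. Applying the same result with $t=\sqrt\ell/4$ on the range of $\vV$ shows that the second part of~\eqref{eq:root1} fails with probability at most $2e^{-\ell/32}$.

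Let $d_j$ be the distance from the $j$th column of $\vXt$ to the span of $\QQ_{k-1}$ and the other columns of $\vXt$. This span has codimension greater than $\ell$. Conditional on the other columns, the components of column $j$ along $\ell$ orthonormal directions perpendicular to the span are independent Gaussians of variance $\mu^2$. Each has modulus at most $\mu/2$ with probability at most $1/2$. So all $d_j$ exceed $\mu/2$, except with probability $s2^{-\ell}$.

The orthogonal projections of $\vV$ and $\vXt$ onto the complement of the range of $\QQ_{k-1}$ coincide. The pseudoinverse of this common projection has squared Frobenius norm $\sum_jd_j^{-2}$. Hence we may take $\gamma=2\sqrt s/\mu$, and $\Oh(\eps)\gamma\le1$ holds if $c_2$ is large enough.

The exceptional probabilities add up to at most $5e^{-\ell/32}$ per step. Since $\vXt=\vX_k+\Oh(\eps)$, Lemma~\ref{lem:step} and~\eqref{eq:ind} give~\eqref{eq:goal}.
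\end{proof}

\subsection{Three and four sync points without randomization}

Algorithm~\ref{alg:gram} builds a root as a product of two symmetric square roots. The first factor is shifted and is eventually taken from node 1. The second is computed separately on each node. Its copies can differ by much more than $\eps$, but only in directions in which the first factor is small. The subscript $r\in\{3,4\}$ is the resulting number of sync points per block vector in Algorithm~\ref{alg:NA}.

\begin{algorithm}[ht]
\caption{$[\vV,C,Y]=\Gram_r(\QQ_{k-1},\vX_k)$, with parameter $\mu$}\label{alg:gram}
\begin{algorithmic}[1]
\State Form $C=\QQ_{k-1}^T\vX_k$ and $\Omega=\vX_k^T\vX_k$ \Comment{sync point}
\State $\vV=\vX_k-\QQ_{k-1}C$;\quad $H=\bigl(\Omega-C^TC+\mu^2\operatorname{tr}(\Omega)I\bigr)^{1/2}$ \label{l:H}
\State If $r=4$, replace $H$ by that of node 1 \Comment{sync point if $r=4$}
\State $\vG=\vV H^{-1}$ \label{l:G}
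\State Form $\Gamma=\vG^T\vG$; replace $H$ by that of node 1 \Comment{sync point}
\State $Y=\Gamma^{1/2}H$
\end{algorithmic}
\end{algorithm}

We need one well-known property of the square root. Let $A$ and $A'$ be positive definite, and let $D=(A')^{1/2}-A^{1/2}$. Then $(A')^{1/2}D+DA^{1/2}=A'-A$. In the eigenvector bases of $A'$ on the left and $A$ on the right, this reads $d_{jl}=(A'-A)_{jl}/(\sqrt{\lambda_j'}+\sqrt{\lambda_l})$. Consequently
\begin{equation}\label{eq:sqrt}
 \normF{DA^{1/2}}\le\normF{A'-A}.
\end{equation}

\begin{theorem}\label{thm:det}
\NA{} with $\Gram_r$ satisfies~\eqref{eq:goal} in each of the following cases:
\begin{enumerate}
\item[(a)] $r=3$, $\mu=\eps^{1/3}$, and $\Oh(\eps^{2/3})\kappa(\XX)\le1$;
\item[(b)] $r=4$, $\mu^2=c_3(m)\eps$ for a sufficiently large fixed polynomial $c_3$, and $\Oh(\eps)\kappa(\XX)\le1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that Lemma~\ref{lem:step} has been applied to the first $k-1$ steps, and put $\vXt=\vX_k$. By~\eqref{eq:stepres}, $\QQ_{k-1}$ has the same range as $\XX_{k-1}+\bm E$, where $\norm{\bm E}\le\Oh(\eps)\norm{\XX}\le\smin(\XX)/2$. Every vector $\vV x$ therefore has the form $(\XX_{k-1}+\bm E)y+\vX_kx$, and so $\smin(\vV)\ge\smin(\XX)/2$. Since $1=\normF{\vX_k}\le\sqrt s\norm{\XX}$, we may take $\gamma=2\sqrt s\,\kappa(\XX)$. Also $\norm{\vV}\le1$, and the first two bounds in~\eqref{eq:root2} follow from (F1) and (F5).

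Set $\eta=\eps/\mu$ in case (a) and $\eta=\eps$ in case (b). In both cases the hypotheses imply
\begin{equation}\label{eq:cond}
 \Oh(\eps/\mu^2)\le1,\qquad \mu^2\gamma\le1,\qquad \Oh(\eta)\gamma\le1.
\end{equation}

We first construct $Y$. By~\eqref{eq:ind}, $\vX_k^T\vX_k-C^TC=\vV^T\vV+\Oh(\eps)$. Line~\ref{l:H} thus produces on each node a symmetric matrix
\[
 \bigl(\vV^T\vV+\mu^2I+\Oh(\eps)\bigr)^{1/2}+\Oh(\eps).
\]
Let $H$ be the one on node 1. By~\eqref{eq:cond},
\begin{equation}\label{eq:H}
 \tfrac12\mu^2I\preceq H^2-\vV^T\vV\preceq2\mu^2I.
\end{equation}
By~\eqref{eq:sqrt}, the matrices on the other nodes are $H+\Oh(\eps/\mu)$. In either case, the matrices used in line~\ref{l:G} are therefore $H+\Oh(\eta)$.

Let $\vG$ be the computed result of that line. Then (F2) and (F5) give $\vG H=\vV+\Oh(\eta)(1+\norm{\vG})$. By~\eqref{eq:H}, $\norm{\vV H^{-1}}\le1$ and $\norm{H^{-1}}\le2/\mu$. It follows that $\norm{\vG}\le2$ and $\vG H=\vV+\Oh(\eta)$. Define $\Gamma=\vG^T\vG$ and $Y=\Gamma^{1/2}H$ exactly. Then $\norm{Yx}=\norm{\vG Hx}$, so the last condition in~\eqref{eq:cond} gives
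\begin{equation}\label{eq:emb}
 \tfrac12\norm{\vV x}\le\norm{Yx}\le\tfrac32\norm{\vV x}.
\end{equation}
This proves~\eqref{eq:root1}.

It remains to compare the copies of $Y$. From \eqref{eq:H}, \eqref{eq:emb}, and $\mu^2\gamma\le1$, we obtain
\begin{align*}
 \norm{Hx}^2&\le(1+2\mu^2\gamma^2)\norm{\vV x}^2\le12\gamma\norm{\Gamma^{1/2}Hx}^2,\\
 \norm{H^2x}&\le\norm{\vV x}+2\mu^2\norm x\le3\norm{\vV x}\le6\norm{\Gamma^{1/2}Hx}.
\end{align*}
The first line shows that $\lambda_{\min}(\Gamma)\ge1/(12\gamma)$. So every copy of $\Gamma$ is positive definite, and (F4) applies to it. The second line shows that $\norm{H\Gamma^{-1/2}}\le6$. As both factors are symmetric, $\norm{\Gamma^{-1/2}H}\le6$ as well.

By (F4) and~\eqref{eq:sqrt}, node $i$ computes the square root of its copy of $\Gamma$ as $\Gamma^{1/2}+D^{(i)}+\Oh(\eps)$, where $D^{(i)}\Gamma^{1/2}=\Oh(\eps)$. It multiplies this by $H+\Oh(\eps)$, and hence
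\[
 \bar Y^{(i)}=Y+(D^{(i)}\Gamma^{1/2})(\Gamma^{-1/2}H)+\Oh(\eps)=Y+\Oh(\eps).
\]
This proves~\eqref{eq:root2}. Lemma~\ref{lem:step} and~\eqref{eq:ind} complete the induction.
\end{proof}

\begin{remark}
With \Gram{}, a step costs at most a constant times $mns$ operations on distributed matrices, and each reduction has at most a constant times $ns$ entries. With \Sketch{}, $ns$ is replaced by $(n+\ell)\ell$. None of the message lengths depends on $N$.
\end{remark}

\section{Lower bounds}\label{sec:lower}

The exponent $2/3$ above comes from balancing the last two conditions in~\eqref{eq:cond}. We now show that it is a property of the problem, and that our sync point counts cannot be reduced.

A \emph{method with $r$ sync points} specifies each node's contribution to each of $r$ reductions, as a function of its rows of $\XX$ and of the arrays it has received so far. The node's rows of $\QQ$ are a further such function. We take these functions to be evaluated exactly, which is one of the executions that a floating-point method must handle. They may differ from node to node, and they need not involve inner products.

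A function has \emph{complexity at most $L$} if its graph is a Boolean combination of at most $L$ polynomial inequalities of degree at most $L$ in at most $L$ variables. A method has complexity at most $L$ if all of its functions do. The coefficients are arbitrary real numbers and may depend on $\eps$. This class contains every program with a bounded number of arithmetic operations, comparisons, and calls to Cholesky, QR, or singular value decompositions. In particular, it contains the methods of Section~\ref{sec:upper}. A \emph{randomized} method draws a method of complexity at most $L$ at random, so shared random numbers are allowed.

By quantifier elimination~\cite{BPR}, any set or function defined by a first-order formula of bounded length from objects of bounded complexity again has bounded complexity. We use this without further comment. We also need the following lemma, which is proved in Appendix~\ref{app}.

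\begin{lemma}\label{lem:flat}
Let $g_1,\dots,g_J\colon\R^d\to\R$ have complexity at most $L$. There are $c,C>0$, depending only on $d$, $J$, and $L$, and a subset of $[0,1]^d$ of measure at least $3/4$, with the following property. For every $x_0$ in the subset, each $g=g_j$ is smooth on the ball $\norm{x-x_0}\le c$ and satisfies there
\[
 |g(x)|\ge\tfrac12|g(x_0)|,\qquad \norm{\nabla g(x)}+\norm{\nabla^2g(x)}\le C|g(x_0)|.
\]
\end{lemma}

\begin{theorem}\label{thm:lower}
Let $n\ge4$ and $m\ge N+n-4$. Consider a deterministic method of complexity at most $L$ with $r\le3$ sync points. Suppose that each reduction other than the last has at most $B$ entries, with $B=0$ if $r=1$, and that $N\ge8B+9$. There is a constant $C_0$, depending only on $m$ and $L$, such that the following holds.

Let $K_1,K_2\ge1$ satisfy $C_0\eps K_1^3K_2^4\le1$. Suppose that, for every $\XX$ with $\kappa(\XX)\le\kappa_0$ and all admissible results of the reductions,
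\begin{equation}\label{eq:stable}
 \norm{I-\QQ^T\QQ}\le K_1\eps\qquad\text{and}\qquad\min_{\RR}\norm{\XX-\QQ\RR}\le K_2\eps\norm{\XX}.
\end{equation}
Then
\[
 \kappa_0\le C_0\cdot\begin{cases}K_1&\text{if }r=1,\\ K_1K_2&\text{if }r=2,\\ K_1K_2^{1/3}\eps^{-2/3}&\text{if }r=3.\end{cases}
\]
The bound for $r=1$ also holds for a randomized method if, for each such $\XX$, with probability at least $1/2$ the bounds~\eqref{eq:stable} hold for all admissible results. All conclusions remain true if the first $n-4$ columns of $\XX$ are known to every node in advance.
\end{theorem}

The proof splits the nodes into two groups and lets the data of the second group drift. The early reductions hide the drift from the first group. The last reduction reveals it, but the first group cannot react quickly enough without losing orthogonality.

\begin{proof}
Here $c$ and $C$ denote positive constants that depend only on $m$ and $L$, and inequalities between arrays hold entrywise. If $r<3$, we insert $3-r$ empty reductions at the beginning. The parameters $\sigma,\delta,\tau\in(0,1]$ will be fixed in Steps 4 and 5, and no constant depends on them.

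Choose one \emph{active} row on each node, and identify $\R^N$ with the vectors supported on these rows. The first $n-4$ columns of $\XX$ are fixed, distinct coordinate vectors on inactive rows. The last four columns are supported on the active rows.

\medskip\noindent\emph{Step 1: directions that the reductions do not see to first order.}
For $x\in\R^3$, let $\varphi_i(x)$ be the first contribution of node $i$ when its active row ends in $(1,x)$. Apply Lemma~\ref{lem:flat} to all entries of all $\varphi_i$ to obtain a point $\alpha\in[0,1]^3$. Let $J_i$ be the derivative of $\varphi_i$ at $\alpha$ with respect to $(x_2,x_3)$. Choose a vertex $b$ of the nonempty polytope
\[
 \Bigl\{b\in[-1,1]^N:\ \sum_ib_i=0,\ \ \sum_ib_iJ_i=0\Bigr\}.
\]
There are at most $2B+1$ equations, so $b_i=\pm1$ for at least $N-2B-1\ge6B+8$ nodes. Partition all nodes into groups $\NN_1$ and $\NN_2$, each containing at least $3B+4$ of these.

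For $\theta\in\R^2$, put
\[
 x_i(\theta)=\alpha+\sigma b_i(1,\theta),\qquad y(\theta)=\sum_j\varphi_j(x_j(\theta)).
\]
Let $\psi_i(\theta)$ be the second contribution of node $i$ when it holds $x_i(\theta)$ and has received $y(\theta)$. Apply Lemma~\ref{lem:flat} to the entries of all $\psi_i$ to obtain $\beta\in[0,1]^2$. For an empty reduction, we take the corresponding point $\alpha$ or $\beta$ to be zero.

Consider the following system of at most $3B+2$ equations for $a\in\R^N$:
\begin{equation}\label{eq:ker}
 \sum_ia_i=0,\quad\sum_ia_ib_i=0,\quad\sum_ia_iJ_i=0,\quad\sum_ia_ib_i\,\partial_2\psi_i(\beta)=0.
\end{equation}
It has orthonormal solutions $u,v,w$ supported on nodes with $b_i=\pm1$, such that $u$ and $w$ are supported on $\NN_1$ and $v$ is supported on $\NN_2$.

\medskip\noindent\emph{Step 2: the input matrices.}
For $t\in[0,2]$, define
\[
 \theta_i(t)=\beta+\delta b_i\bigl(u_i+v_i,\ \ tu_i+(t+\tau)v_i+\tau w_i\bigr),
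\]
so that $\norm{\theta_i(t)-\beta}\le C\delta$. For $t\in[0,1]$ and $h\in[0,\tau]$, put $t_i=t$ on $\NN_1$ and $t_i=t+h$ on $\NN_2$. Let $\XX(t,h)$ be the matrix in which the active row of node $i$ ends in $(1,x_i(\theta_i(t_i)))$.

Let $e=(1,\dots,1)^T$, $\lambda=1+h/\tau\in[1,2]$, and $f=w+\frac\lambda2(v-u)$. The last four columns of $\XX(t,h)$ are
\[
 \begin{bmatrix}e&\sigma b&\sigma\delta(u+v)&\sigma\delta\tau f\end{bmatrix}
 \begin{bmatrix}1&\alpha_1&\alpha_2&\alpha_3\\&1&\beta_1&\beta_2\\&&1&t+\lambda\tau/2\\&&&1\end{bmatrix}.
\]
The vectors $e$, $b$, $u+v$, and $f$ are mutually orthogonal, with norms in $[1,\sqrt N]$. Hence
\begin{equation}\label{eq:kappa}
 \kappa(\XX(t,h))\le\kappa_*:=C/(\sigma\delta\tau).
\end{equation}
We suppose that $\kappa_0\ge\kappa_*$ and derive a contradiction.

Let $\Pi$ be the orthogonal projector onto the range of $\XX(t,h)$. Let $\Lambda(h)$ be the sum of its diagonal entries over the rows held by $\NN_1$. Only the direction $f$ depends on $h$, and it contributes
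\[
 \frac{1+\lambda^2/4}{1+\lambda^2/2}=\frac12+\frac1{2+\lambda^2}.
\]
The derivative of this expression is at most $-1/9$ on $[1,2]$, so
\begin{equation}\label{eq:lev}
 |\Lambda(h)-\Lambda(h')|\ge\frac{|h-h'|}{9\tau}.
\end{equation}

\medskip\noindent\emph{Step 3: the first two reductions.}
On input $\XX(t,h)$, let node $i$ receive $y(\theta_i(t_i))$ from the first reduction. We check that this is admissible. If $\sigma\le c$, Lemma~\ref{lem:flat} shows that the derivative of $\varphi_j(x_j(\theta))$ with respect to $\theta$ differs from $\sigma b_jJ_j$ by at most $C\sigma^2|\varphi_j(\alpha)|$. Thus, for $\norm{\theta-\beta}\le C\delta$,
\[
 \bigl|\varphi_j(x_j(\theta))-\varphi_j(x_j(\beta))-\sigma b_jJ_j(\theta-\beta)\bigr|\le C\sigma^2\delta\,|\varphi_j(\alpha)|.
\]
We sum this over $j$ in two ways. If $\theta$ is the same for all $j$, the linear terms cancel by the choice of $b$. If $\theta=\theta_j(t_j)$, they cancel by~\eqref{eq:ker}, because $b_j^2=1$ on the supports of $u$, $v$, and $w$.

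Hence the received arrays and the exact sum all lie within $C\sigma^2\delta\sum_j|\varphi_j(\alpha)|$ of $y(\beta)$. Each contribution has modulus at least $|\varphi_j(\alpha)|/2$. So there is a constant $c_*\in(0,1]$ such that~\eqref{eq:red} holds whenever
\begin{equation}\label{eq:A}
 \sigma\le c_*\quad\text{and}\quad\sigma^2\delta\le c_*\eps.
\end{equation}
This condition is needed only if $r=3$.

Node $i$ now contributes $\psi_i(\theta_i(t_i))$ to the second reduction. For $g=1,2$, define $\Psi_g(t)=\sum_{i\in\NN_g}\psi_i(\theta_i(t))$. If $\delta\le c$, then Lemma~\ref{lem:flat} and the last equation of~\eqref{eq:ker} give
\[
 |\Psi_g'(t)|=\delta\Bigl|\sum_{i\in\NN_g}b_i(u_i+v_i)\,\partial_2\psi_i(\theta_i(t))\Bigr|\le C\delta^2\sum_i|\psi_i(\beta)|.
\]
The exact sum is $\Psi_1(t)+\Psi_2(t+h)$. Let node $i$ receive $\Psi_1(t_i)+\Psi_2(t_i)$. After decreasing $c_*$ if necessary, this is admissible whenever
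\begin{equation}\label{eq:B}
 \delta\le c_*\quad\text{and}\quad\delta^2h\le c_*\eps.
\end{equation}
This condition is needed only if $r\ge2$.

At this point, the rows of node $i$ and everything it has received depend on $t_i$ alone. In particular, the nodes of $\NN_1$ have no information about $h$.

\medskip\noindent\emph{Step 4: the last reduction.}
Write $\chi_i(t_i)$ for the last contribution of node $i$. Let $\mathcal T\subset[0,1]$ be the set that Lemma~\ref{lem:flat} provides for these functions. Assume $\tau\le c$ and fix $t\in\mathcal T$. Suppose that $[h_0,h_0+\Delta]\subset[0,\tau]$, with $\Delta\ge\eps$, is an interval on which the choices of Step~3 are admissible and \eqref{eq:stable} holds for all admissible results.

Let $F(z)$ be the squared Frobenius norm of the rows of $\QQ$ on $\NN_1$ when every node of $\NN_1$ receives $z$ from the last reduction. The function $F$ does not depend on $h$.

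Suppose that $z$ and $z'$ are both admissible for the same $h$. Compare two executions in which $\NN_1$ receives $z$ and $z'$, respectively, while $\NN_2$ receives the exact sum. The rows on $\NN_2$ are the same in both, and in both $|\normF{\QQ}^2-n|\le nK_1\eps$. Therefore
\begin{equation}\label{eq:link}
 |F(z)-F(z')|\le2nK_1\eps.
\end{equation}
Let $z(h)$ be the exact last sum. By Lemma~\ref{lem:flat}, $|z(h)-z(h')|\le C|h-h'|\sum_i|\chi_i(t)|$, and each contribution has modulus at least $|\chi_i(t)|/2$. So $z(h')$ is admissible for $h$ whenever $|h-h'|\le c\eps$. Applying~\eqref{eq:link} along $\lceil\Delta/(c\eps)\rceil$ equal steps gives
\begin{equation}\label{eq:chain}
 |F(z(h_0+\Delta))-F(z(h_0))|\le CK_1\Delta.
\end{equation}

On the other hand, $F(z(h))$ must be close to $\Lambda(h)$. By~\eqref{eq:stable}, $\QQ$ has rank $n$, and the orthogonal projector $\Pi'$ onto its range satisfies $\norm{\QQ\QQ^T-\Pi'}\le K_1\eps$. Since $\Pi$ and $\Pi'$ have equal rank, $\norm{\Pi-\Pi'}=\norm{(I-\Pi')\Pi}\le K_2\eps\kappa_*$. Hence
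\[
 |F(z(h))-\Lambda(h)|\le m(K_1\eps+K_2\eps\kappa_*).
\]
Combining this with \eqref{eq:kappa}, \eqref{eq:lev}, and~\eqref{eq:chain}, we find
\[
 \frac{\Delta}{9\tau}\le CK_1\Delta+\frac{CK_2\eps}{\sigma\delta\tau}.
\]
Fix $\tau=c/K_1$, with $c$ so small that the first term on the right is at most $\Delta/(18\tau)$. We conclude that, for a constant $C_*\ge1$,
\begin{equation}\label{eq:key}
 \Delta\sigma\delta\le C_*K_2\eps.
\end{equation}

\medskip\noindent\emph{Step 5: choice of parameters.}
For $r=2$ and $r=3$, put $A=2C_*K_2/c_*$ and
\[
 \delta=\begin{cases}1/A&\text{if }r=2,\\(c_*\eps/A^2)^{1/3}&\text{if }r=3,\end{cases}
 \qquad\sigma=A\delta,\qquad h_0=0,\qquad\Delta=\frac{c_*\eps}{\delta^2}.
\]
Then \eqref{eq:B} holds for $h\le\Delta$, and $\Delta\ge\eps$. If $r=2$, then $\sigma=1$ and $\Delta=c_*\eps A^2$. If $r=3$, then $\sigma=(c_*\eps A)^{1/3}$, $\sigma^2\delta=c_*\eps$, and $\Delta=(c_*\eps A^4)^{1/3}$. For large $C_0$, the assumption $C_0\eps K_1^3K_2^4\le1$ therefore gives $\Delta\le\tau$ in both cases, and it gives~\eqref{eq:A} if $r=3$.

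But $\Delta\sigma\delta=c_*\eps A=2C_*K_2\eps$, which contradicts~\eqref{eq:key}. So $\kappa_0<\kappa_*$. By~\eqref{eq:kappa}, $\kappa_*\le CK_1K_2$ if $r=2$, and $\kappa_*\le CK_1K_2^{1/3}\eps^{-2/3}$ if $r=3$.

For $r=1$, put $\sigma=\delta=1$, so that $\kappa_*\le CK_1$. The first two reductions are empty, so the family $\XX(t,h)$ can be chosen independently of the method. By Fubini's theorem, some outcome of the random choice succeeds on at least half of the rectangle $[0,1]\times[0,\tau]$. Fix this outcome.

The values of $t$ for which the successful $h$ have measure at least $\tau/4$ form a set of measure at least $1/3$. One of them thus lies in $\mathcal T$. For this $t$, the successful $h$ form a set of bounded complexity, that is, a union of at most $C$ intervals. So Step~4 applies with $\Delta\ge c\tau$. Then \eqref{eq:key} gives $1\le C\eps K_1K_2$, which is false if $C_0$ is large.

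The first $n-4$ columns were the same for all inputs, which proves the last assertion.
\end{proof}

\begin{remark}
For a BGS method with $s\ge4$, apply Theorem~\ref{thm:lower} to $\XX_k$. By its last assertion, communication that precedes the arrival of $\vX_k$ is free. The theorem thus bounds the number of reductions between the arrival of $\vX_k$ and the completion of $\vQ_k$. If consecutive blocks share reductions, as in~\cite{CM}, it bounds the number in which a block takes part, and not the average number per block.
\end{remark}

\begin{remark}
The length of the last reduction is not restricted in terms of $N$. The case $r=1$ therefore includes the variant of tall-skinny QR in which every node gathers all local triangular factors and factors their stack for itself. Under~\eqref{eq:red}, that variant is stable only for bounded $\kappa(\XX)$.
\end{remark}

\begin{remark}
Theorem~\ref{thm:lower} has three limitations. First, $C_0$ is not explicit, so the theorem describes the dependence on $\eps$ for fixed dimensions. Second, bounded complexity excludes splitting numbers into digits and rounding the received sums to integers. That device makes a reduction exact and so restores agreement. Third, the proof uses disagreement in the received sums. If the sums are identical and only the local rounding differs, then Theorems~\ref{thm:pip}--\ref{thm:det} still apply, but we do not claim the lower bounds.
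\end{remark}

\section{Conclusions}\label{sec:concl}

The backward stability of reorthogonalized Pythagorean Gram-Schmidt depends on exact agreement between the nodes. Without it, the residual can be as large as the $\eps\kappa^2(\XX)$ loss of orthogonality that reorthogonalization was meant to remove. In the class of Theorem~\ref{thm:lower}, two sync points give a stable method for unbounded $\kappa(\XX)$ if and only if randomization is allowed. Deterministic methods in that class need three up to $\kappa(\XX)$ of order $\eps^{-2/3}$, and four from there up to order $\eps^{-1}$.

Since \NA{} relies only on~\eqref{eq:red}, its reductions can be replaced by any gossip iteration of that accuracy. Our results are theoretical: we have neither optimized the dimensional constants nor run performance tests. It would be useful to know how far the reductions of consecutive blocks can be overlapped within the Arnoldi process when the nodes do not agree.

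\appendix
\section{Proof of Lemma~\ref{lem:flat}}\label{app}

\begin{proof}
Here ``bounded'' means bounded in terms of $d$, $J$, and $L$. Fix one of the functions $g$. Its graph has empty interior, so it lies in the zero set of a nonzero polynomial
\[
 P(x,z)=\sum_{j=0}^Da_j(x)z^j
\]
of bounded degree, which we take to be square-free. The set of discontinuities of $g$ is semialgebraic of bounded complexity and has empty interior~\cite{BPR}. It therefore lies in the zero set of a nonzero polynomial $P_0(x)$ of bounded degree.

For all $J$ functions, collect the polynomial $P_0$, the coefficients $a_j$ that do not vanish identically, and the discriminant of $P$ with respect to $z$. This gives a bounded number of nonzero polynomials of bounded degree.

The Remez inequality of~\cite{BG} states that a real polynomial $q$ of degree $k$ satisfies
\[
 \sup_{[0,1]^d}|q|\le(4d/|E|)^k\sup_E|q|
\]
for every $E\subset[0,1]^d$ of measure $|E|>0$. Hence, for all $x_0$ in a set of measure at least $3/4$, every polynomial $q$ in our collection satisfies $|q(x_0)|\ge c\sup_{[0,1]^d}|q|$. All norms on a space of polynomials of bounded degree are equivalent. So there is a complex polydisc $\mathcal D$ about $x_0$, with radius bounded below, on which $|q(x)-q(x_0)|\le|q(x_0)|/2$ for all these $q$.

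On $\mathcal D$, the leading coefficient and the discriminant of $P$ have no zeros. The roots of $P(x,\cdot)$ are thus holomorphic functions that are distinct at every point. Since $g$ is continuous on the real part of $\mathcal D$, it coincides there with one root $z(x)$. If this root vanishes identically, there is nothing to prove.

Otherwise $z(x)$ has no zeros in $\mathcal D$. Indeed, either $a_0$ has no zeros there, or $a_0\equiv0$ and the zero function is a different root. Since $\sum_ja_j(x)z(x)^j=0$, the two largest terms of this sum are nonzero and within a factor $D$ of each other in modulus. It follows that, at every point of $\mathcal D$,
\[
 \Bigl|\log|z(x)|-\frac1{l-j}\log\frac{|a_j(x_0)|}{|a_l(x_0)|}\Bigr|\le\log(3D)
\]
for some $j\ne l$. So $\log|z|$ takes its values in a bounded number of intervals of bounded length. As $\mathcal D$ is connected, $|z(x)|\le C|z(x_0)|$ on $\mathcal D$.

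Cauchy's estimates now give the bounds on the derivatives in a polydisc of half the radius. Shrinking the radius once more gives $|g(x)|\ge|g(x_0)|/2$.
\end{proof}

\end{document}
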